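# Newton's Method on the Grassmann Manifold from an Arbitrary Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantee for the Grassmann Newton method of Edelman, Arias, and Smith is local and requires a nondegenerate solution. We replace it with an estimate that holds at every point of the manifold. For the symmetric eigenvalue problem, the geodesic segment of any Newton step contains a point where the residual norm has fallen by a factor of $1/\sqrt2$, and this constant is optimal. With a line search and a small shift, the method reduces the residual by a factor of $3/4$ at every iteration, for every symmetric matrix and every starting subspace. The iterates converge cubically, even when eigenvalues are multiple. Global convergence persists under small nonlinear perturbations.

**Key words.** Newton's method, Grassmann manifold, invariant subspace, global convergence, Rayleigh quotient iteration

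**AMS subject classifications.** 49M15, 53B20, 65F15

## 1. Introduction

Many computations with orthogonality constraints seek a critical point of a function $F$ on the Grassmann manifold $G_{n,p}$ of $p$-dimensional subspaces of $\mathbf R^n$. Edelman, Arias, and Smith [8] gave Newton's method a concrete form on this manifold. Let $G$ and $H$ be the gradient and Hessian at an orthonormal $n$-by-$p$ matrix $Y$. One solves $H\Delta=-G$, follows the geodesic $Y(t)$ with initial velocity $\Delta$, and stops at $t=1$.

Their model problem is the *trace function*
$$F_A(Y)=\tfrac12\operatorname{tr}Y^TAY,\qquad A=A^T .$$
Its gradient is the residual $AY-Y(Y^TAY)$, and its critical points are the invariant subspaces of $A$.

The guarantee in [8, §3], which rests on Smith [14], is quadratic convergence near a nondegenerate critical point. For $F_A$ the convergence is cubic. The neighborhood depends on the eigenvalue gaps, and a subspace that splits a multiple eigenvalue is not covered. Far from a solution the method can fail: for $A=\left(\begin{smallmatrix}0&\pi\\ \pi&1\end{smallmatrix}\right)$ and $Y=e_1$, the step returns $-e_1$.

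We ask what happens on the geodesic *between* $t=0$ and $t=1$. Write $\rho$ for the Frobenius norm of the gradient. Our results are as follows.

1. For every $C^3$ function we bound $\rho$ along the Newton geodesic, with no restriction on the starting point or the step length (Theorem 2.4). The bound contains the local guarantee of [8]. For trace functions it gives
$$\min_{0\le t\le1}\rho(Y(t))\le\rho(Y)/\sqrt2 ,$$
and no smaller constant is valid (Proposition 4.1).

2. For every symmetric $A$ and every starting subspace, a damped and shifted Newton method satisfies $\rho_k\le(3/4)^k\rho_0$ and converges cubically to an invariant subspace (Theorem 3.2). The rate $3/4$ does not depend on $n$, $p$, or the spectrum. No nondegeneracy is assumed.

3. The same method converges from every start for $F_A+f$, provided $f$ is small compared with the eigenvalue gaps of $A$ (Theorem 3.3).

4. The projected Newton iteration decreases the residual in every unitarily invariant norm (Theorem 4.2). This extends a classical property of Rayleigh quotient iteration to $p>1$.

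As with Rayleigh quotient iteration, the limit is a critical point and need not be a minimizer. All statements concern exact arithmetic.

The geometry is developed in §2 and the algorithm in §3. Examples and earlier work are discussed together in §4, once the formulas needed for comparison are available.

## 2. The Gradient Along a Geodesic

Let $1\le p<n$, and let $d=p(n-p)$ be the dimension of $G_{n,p}$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral or operator norm. In this section we find a differential equation for the gradient, solve it, and average the solution over $t$.

### 2.1. Moving Frames

Complete $Y$ to an orthogonal matrix $Q=(Y,\,Y_\perp)$. A tangent vector has the form $\Delta=Y_\perp X$, where $X$ is $(n-p)$-by-$p$, and its length is $\|X\|$. Put
$$Q(t)=(Y(t),\,Y_\perp(t))=Q\exp t\begin{pmatrix}0&-X^T\\X&0\end{pmatrix}.\tag{2.1}$$
We use two facts from [8, §2.3.2 and Theorems 2.3–2.4]. First, $Y(t)$ is the geodesic with initial velocity $\Delta$. Second, for each constant matrix $Z$ the field $Y_\perp(t)Z$ is parallel along it.

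The gradient of $F$ along the geodesic is therefore described by the matrix
$$B(t)=Y_\perp(t)^T\,\nabla F(Y(t)),$$
and ordinary derivatives of $B$ are covariant derivatives of the gradient. In particular,
$$\|B(t)\|=\rho(Y(t)),\qquad Y_\perp B(0)=G,\qquad Y_\perp\dot B(0)=H\Delta.\tag{2.2}$$

The following linear operator on $(n-p)$-by-$p$ matrices governs the motion of $B$:
$$\mathcal K Z=XX^TZ+ZX^TX+2XZ^TX .$$
Let $X=\sum_{i\le r}\sigma_iu_iv_i^T$ be a singular value decomposition with all $\sigma_i>0$. Extend the $u_i$ and the $v_j$ to orthonormal bases, and set $\sigma_i=0$ for $i>r$.

**Lemma 2.1.** *The operator $\mathcal K$ has the following orthogonal eigenbasis.*

| Eigenvector | Indices | Eigenvalue |
|---|---|---|
| $u_iv_i^T$ | $i\le r$ | $4\sigma_i^2$ |
| $u_iv_j^T\pm u_jv_i^T$ | $i<j\le r$ | $(\sigma_i\pm\sigma_j)^2$ |
| $u_iv_j^T$ | $i>r$ or $j>r$ | $\sigma_i^2+\sigma_j^2$ |

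*Hence $\mathcal K$ is symmetric positive semidefinite, and $\|\mathcal K\|_2\le4\|X\|^2$.*

*Proof.* Substitution gives $\mathcal K(u_iv_j^T)=(\sigma_i^2+\sigma_j^2)u_iv_j^T+2\sigma_i\sigma_ju_jv_i^T$, where the last term is absent unless $i,j\le r$. ∎

### 2.2. A Differential Equation for the Gradient

For the trace function, $B(t)$ is a block of
$$Q(t)^TAQ(t)=\begin{pmatrix}\Theta(t)&B(t)^T\\B(t)&C(t)\end{pmatrix}.\tag{2.3}$$

**Lemma 2.2.** *If $F=F_A$, then $\ddot B+\mathcal KB=0$ along every geodesic.*

*Proof.* Differentiating (2.3) by means of (2.1) gives
$$\dot B=CX-X\Theta,\qquad\dot\Theta=B^TX+X^TB,\qquad\dot C=-BX^T-XB^T .$$
Thus $\ddot B=\dot CX-X\dot\Theta=-\mathcal KB$. ∎

This is a matrix form of a classical geometric fact. On the complex Grassmann manifold, $i\nabla F_A$ is a Killing field, and Killing fields satisfy the Jacobi equation along geodesics.

The proof also identifies the Hessian of $F_A$ as $X\mapsto CX-X\Theta$. Its eigenvalues are the differences $c_i-\theta_j$ between eigenvalues of $C$ and of $\Theta$.

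For a general $C^3$ function we measure the failure of Lemma 2.2 by
$$M(F)=\max_{Q,\ \|X\|=1}\|\ddot B(0)+\mathcal KB(0)\| .$$
The maximum exists by compactness. Restarting (2.1) at time $t$ leaves $X$ unchanged, and the expression being maximized is quadratic in $X$. Therefore
$$\|\ddot B(t)+\mathcal KB(t)\|\le M(F)\,\|X\|^2\quad\text{for all }t\text{ and }X.\tag{2.4}$$
Since $B$ is linear in $F$, Lemma 2.2 gives $M(F_A)=0$ and $M(F_A+f)=M(f)$. Unlike a Lipschitz constant for the Hessian, $M(F_A+f)$ does not grow with $A$.

### 2.3. An Averaging Identity

For $x\ge0$ define
$$s_t(x)=\frac{\sin tx}{x},\qquad m_t(x)=\cos tx-s_t(x),$$
with $s_t(0)=t$. The function $y(t)=m_t(x)$ solves $\ddot y+x^2y=0$ with $y(0)=1$ and $\dot y(0)=-1$. These are the initial conditions that a Newton step imposes.

For small $x$, the function $y$ is close to $1-t$. For large $x$ it oscillates rapidly. One weight on $[0,1]$ controls both regimes.

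**Lemma 2.3.** *For all $x\ge0$,*
$$\int_0^12(1-t)\,m_t(x)^2\,dt\le\frac12\qquad\text{and}\qquad|m_1(x)|\le\frac{x^2}3 .$$

*Proof.* Call the integral $J$. If $x=0$, then $J=\frac12$ and $m_1(x)=0$.

Let $x>0$. Conservation of energy gives $\dot y^2+x^2y^2=1+x^2$, so
$$(y^2)''=2(1+x^2)-4x^2y^2 .$$
Taylor's formula with integral remainder yields
$$y(1)^2=1-2+\int_0^1(1-t)(y^2)''\,dt=x^2-2x^2J .$$
Hence
$$J=\frac12-\frac{m_1(x)^2}{2x^2}\le\frac12 .$$
The second bound follows from $x\,m_1(x)=-\int_0^xu\sin u\,du$. ∎

### 2.4. The Gradient Along a Newton Geodesic

We allow a shift $\delta$ in the Newton equation, so that singular Hessians can be handled later. The step of [8] is the case $\delta=0$.

**Theorem 2.4.** *Let $F$ be $C^3$ on $G_{n,p}$, and let $M=M(F)$. At any point $Y$, let $\Delta$ be any solution of $(H+\delta I)\Delta=-G$, where $\delta\in\mathbf R$. Let $Y(t)$ be the geodesic with initial velocity $\Delta$, and put $\rho=\|G\|$. Then*
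$$\left(\int_0^12(1-t)\,\rho(Y(t))^2\,dt\right)^{1/2}\le\frac{\rho}{\sqrt2}+\frac{\sqrt p}{2}|\delta|+\frac M7\|\Delta\|^2,\tag{2.5}$$
$$\rho(Y(1))\le\left(\frac43\rho+\frac M2\right)\|\Delta\|^2+|\delta|\,\|\Delta\|.\tag{2.6}$$

*Proof.* By (2.2), $\dot B(0)=-B(0)-\delta X$. Put $R=\ddot B+\mathcal KB$ and $\Omega=\mathcal K^{1/2}$. Variation of constants gives
$$B(t)=m_t(\Omega)B(0)-\delta\,s_t(\Omega)X+\int_0^ts_{t-u}(\Omega)R(u)\,du.\tag{2.7}$$
We estimate the three terms in $L^2$ of the probability measure $2(1-t)\,dt$ on $[0,1]$.

Expand $B(0)$ in an orthonormal eigenbasis of $\Omega$. By Lemma 2.3, the first term has $L^2$ norm at most $\rho/\sqrt2$.

By Lemma 2.1,
$$s_t(\Omega)X=\tfrac12\sum_{i\le r}\sin(2t\sigma_i)\,u_iv_i^T .$$
The norm of this matrix is at most $\sqrt p/2$, however large $X$ may be. It is also at most $t\|X\|$.

Since $|s_t(x)|\le t$, (2.4) bounds the third term by $M\|X\|^2t^2/2$. The $L^2$ norm of $t^2/2$ is $1/\sqrt{60}<1/7$.

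Minkowski's inequality now gives (2.5). For (2.6), set $t=1$ in (2.7) and use $\|m_1(\Omega)\|_2\le\|\mathcal K\|_2/3\le\frac43\|X\|^2$. ∎

Near a nondegenerate critical point, both $\rho$ and the unshifted step length $\|\Delta\|$ are comparable to the distance from that point. Thus (2.6) recovers the quadratic convergence in [8], and the cubic convergence when $M=0$. Inequality (2.5) is the global statement. When $M=0$ it does not involve the length of the step.

**Corollary 2.5.** *Let $A$ be any symmetric matrix and $Y$ any point. If $\Delta$ solves the Newton equation $H\Delta=-G$ for $F_A$, then*
$$\min_{0\le t\le1}\rho(Y(t))\le\rho(Y)/\sqrt2 .$$

The linear system need not be solved exactly. If it is solved with residual $E$, then (2.7) gains a term of norm at most $t\|E\|$, and (2.5) gains $\|E\|/\sqrt6$.

## 3. A Globally Convergent Algorithm

### 3.1. Damped Newton's Method on the Grassmann Manifold

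Corollary 2.5 gives $\rho_k\le2^{-k/2}\rho_0$ for Newton's method with a line search, as long as the Newton equations have solutions. A shift removes this proviso. Fix any scale $s>0$.

> **Damped Newton's Method on the Grassmann Manifold**
>
> - Given $Y$ with $Y^TY=I$, compute $G$ and $\rho=\|G\|$. Stop if $\rho=0$.
> - Set $\tau=\dfrac{\rho}{12\sqrt p}\min(1,\rho/s)$. Choose $\delta\in[-\tau,\tau]$ so that every eigenvalue of $H+\delta I$ has modulus at least $\tau/(2d)$.
> - Solve $(H+\delta I)\Delta=-G$, and compute the compact singular value decomposition $\Delta=U\Sigma V^T$.
> - Replace $Y$ by a minimizer of $\rho$ on the segment
> $$Y(t)=YV\cos(\Sigma t)V^T+U\sin(\Sigma t)V^T,\qquad0\le t\le1 .$$
> - Repeat.

The excluded shifts lie in at most $d$ intervals of length $\tau/d$. At least half of $[-\tau,\tau]$ is therefore admissible, and the algorithm is defined everywhere. Below we disregard the case in which it stops at a critical point.

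Since $1/\sqrt2+1/24<3/4$, Theorem 2.4 gives
$$\rho_{k+1}\le\tfrac34\rho_k+\tfrac17M\|\Delta_k\|^2.\tag{3.1}$$
To pass from gradients to subspaces we use the following lemma.

**Lemma 3.1.** *Suppose there are constants $q<1$ and $K$ such that $\rho_{k+1}\le q\rho_k$ and $\|\Delta_k\|\le K\rho_k$ for all large $k$. Then the iterates converge to a critical point $\hat Y$. The convergence is quadratic, and it is cubic if $M=0$.*

*Proof.* We have $\operatorname{dist}(Y_k,Y_{k+1})\le\|\Delta_k\|$. Hence the iterates converge to a point $\hat Y$ with zero gradient, and $\operatorname{dist}(Y_k,\hat Y)\le K\rho_k/(1-q)$ for large $k$. Conversely, $\rho_k$ is at most a constant times $\operatorname{dist}(Y_k,\hat Y)$, because the Hessian is bounded.

The line search does at least as well as $t=1$, and $|\delta_k|\le\rho_k^2/(12s)$. By (2.6),
$$\rho_{k+1}\le\tfrac12MK^2\rho_k^2+O(\rho_k^3).\qquad∎$$

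### 3.2. The Symmetric Eigenvalue Problem

At a degenerate invariant subspace the Hessian has a kernel. We shall see that nearby, the corresponding components of the gradient are of third order. A shift of second order then keeps the step short.

**Theorem 3.2.** *Let $A$ be any real symmetric matrix and $Y_0$ any point of $G_{n,p}$. The algorithm applied to $F_A$ satisfies*
$$\rho_{k+1}\le\tfrac34\rho_k\qquad\text{for all }k\ge0 .$$
*The iterates converge to an invariant subspace $\hat Y$, and there is a constant $c$ such that, for all large $k$,*
$$\operatorname{dist}(Y_{k+1},\hat Y)\le c\operatorname{dist}(Y_k,\hat Y)^3 .$$

*Proof.* The first assertion is (3.1) with $M=0$. By Lemma 3.1 it remains to prove that $\|\Delta\|=O(\rho)$ whenever $\rho$ is small. The constants in this proof depend only on $A$, $p$, and $s$.

If $A$ is scalar, every subspace is invariant. Otherwise let $\lambda_1,\dots,\lambda_m$ be its distinct eigenvalues, let $\gamma$ be the least gap between them, and put $\chi(z)=\prod_l(z-\lambda_l)$.

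Choose the bases $Y$ and $Y_\perp$ so that $\Theta$ and $C$ in (2.3) are diagonal. Write $Q^TAQ=D+W$, where $D=\operatorname{diag}(\Theta,C)$. Then $\|W\|_2=\|B\|_2\le\rho$, and the shifted Newton equation reads
$$X_{ij}=-\frac{B_{ij}}{c_i-\theta_j+\delta}.\tag{3.2}$$

Expand the identity $\chi(D+W)=0$ in powers of $W$. Terms of even degree are block diagonal. In the lower left block, the term of degree one has entries $\chi[c_i,\theta_j]B_{ij}$, where the brackets denote a divided difference. Since $\|D\|_2\le\|A\|_2$, it follows that
$$\chi[c_i,\theta_j]\,B_{ij}=O(\rho^3).\tag{3.3}$$

By Weyl's inequality, every $c_i$ and every $\theta_j$ lies within $\rho$ of some $\lambda_l$. For small $\rho$ there are two cases.

*The numbers $c_i$ and $\theta_j$ are near different eigenvalues.* The denominator of (3.2) has modulus at least $\gamma-2\rho-\tau\ge\gamma/2$. Hence $X_{ij}=O(\rho)$.

*They are near the same eigenvalue $\lambda_l$.* Then $\chi[c_i,\theta_j]=\chi'(\xi)$ for some $\xi$ with $|\xi-\lambda_l|\le\rho$. The roots of $\chi$ are simple, so this number is bounded away from zero, and (3.3) gives $B_{ij}=O(\rho^3)$. For $\rho\le s$, the denominator of (3.2) has modulus at least
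$$\frac{\tau}{2d}=\frac{\rho^2}{24\,sd\sqrt p}.$$
Again $X_{ij}=O(\rho)$. ∎

The linear rate has a simple meaning in terms of backward error. The columns of $Y_k$ span an exact invariant subspace of $A-G_kY_k^T-Y_kG_k^T$. This perturbation has norm $\sqrt2\rho_k$, and $\sqrt2\rho_0\le\|A\|$. Therefore
$$\left\lceil\frac{\log(1/\epsilon)}{\log(4/3)}\right\rceil$$
steps give relative backward error $\epsilon$, for all dimensions, matrices, and starting subspaces. This bound needs only a solvable system with $|\delta|\le\tau$. The separation condition on $\delta$ plays no part in it.

### 3.3. Nonlinear Eigenvalue Problems

Objectives such as the electronic energy in [8, §4.6] have the form $F_A+f$. We say that $f$ has *size at most* $\epsilon$ if its transported gradient satisfies $\|B\|,\|\dot B\|,\|\ddot B\|\le\epsilon$ along every unit speed geodesic. In that case $\|\operatorname{Hess}f\|_2\le\epsilon$, and Lemma 2.1 gives $M(f)\le5\epsilon$.

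**Theorem 3.3.** *Let $A$ have simple eigenvalues with least gap $\gamma$. Let $f$ be a $C^3$ function on $G_{n,p}$ of size at most $\epsilon=10^{-5}\gamma/(pd^2)$, and let $s\le\gamma/4$. From every starting point, the algorithm applied to $F_A+f$ satisfies $\rho_{k+1}\le\frac45\rho_k$ for all $k$ and converges quadratically to a critical point.*

*Proof.* By (3.1), the contraction follows once we show that $\frac57\epsilon\|\Delta\|^2\le\rho/20$.

If $\rho\ge\gamma/4$, then $\tau=\rho/(12\sqrt p)$, and so $\|\Delta\|\le2d\rho/\tau=24d\sqrt p$. Hence
$$\tfrac57\epsilon\|\Delta\|^2<0.005\,\gamma<\rho/20 .$$

If $\rho<\gamma/4$, the gradient of $F_A$ has norm at most $\gamma/4+\epsilon$. Apply Weyl's inequality to the ordered eigenvalues of $A$ and of $\operatorname{diag}(\Theta,C)$. It gives $|c_i-\theta_j|\ge\gamma/2-2\epsilon$ for all $i$ and $j$. The eigenvalues of $H+\delta I$ therefore have modulus at least
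$$\gamma/2-3\epsilon-\gamma/48\ge\gamma/3 .$$
Thus $\|\Delta\|\le3\rho/\gamma$, and $\frac57\epsilon\|\Delta\|^2\le2\epsilon\rho/\gamma<\rho/20$.

The second case applies for all large $k$, so Lemma 3.1 completes the proof. ∎

The allowed size of $f$ is small, and we have not tried to optimize it. It does not depend on $\|A\|$.

### 3.4. The Cost of the Line Search

For trace functions the line search needs no further products with $A$. The integral in (2.7) vanishes, and Lemma 2.1 expresses $\rho(Y(t))^2$ as a sum of $O(p^2)$ explicit terms. Their coefficients come from $\rho$, the matrix $U^TGV$, the column norms of $GV$, and the row norms of $U^TG$. After $O(np^2)$ operations of setup, each trial value of $t$ costs $O(p^2)$.

Exact minimization is also unnecessary. Draw $t$ with density $2(1-t)$ until $\rho(Y(t))\le\frac78\rho$, and keep the better of this $t$ and $t=1$. By (2.5) and Markov's inequality, each draw succeeds with probability at least $1-(6/7)^2>1/4$. The proof of Theorem 3.2 applies with $7/8$ in place of $3/4$. The expected extra work per step is $O(np^2)$, the same order as one evaluation of the geodesic.

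## 4. Examples and Connections with Earlier Work

### 4.1. The Constant Is Sharp

The gradient can oscillate at many frequencies, and these need not have a common zero.

**Proposition 4.1.** *For every $p$ and every $L\ge1$ there are a symmetric $2p$-by-$2p$ matrix and a point $Y$ with nonsingular Hessian such that, along the Newton geodesic,*
$$\frac{\rho(Y(t))^2}{\rho(Y)^2}\ge\frac12-\frac1{2p}-\frac2L\qquad\text{for all real }t .$$

*Proof.* In (2.3) take $Q=I$ and diagonal blocks $B$, $\Theta$, $C$ with entries
$$b_j=\sqrt{1-\frac j{p+1}},\qquad\theta_j=2j,\qquad c_j=2j+\frac{b_j}{jL}.$$
No $c_i$ equals a $\theta_j$, so the Hessian is nonsingular, and $X=-\operatorname{diag}(jL)$. By (2.7),
$$\rho(Y(t))^2=\sum_jb_j^2\,m_t(2jL)^2 .$$
Here $\sum_jb_j^2=p/2$ and $m_t(2jL)^2\ge\cos^2(2jLt)-2/L$. Nonnegativity of the Fejér kernel gives $\sum_jb_j^2\cos j\varphi\ge-\frac12$ for all $\varphi$. Hence $\sum_jb_j^2\cos^2(2jLt)\ge(p-1)/4$, and the bound follows. ∎

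Thus no constant smaller than $1/\sqrt2$ works in Corollary 2.5 for all $p$, even if the whole geodesic is searched.

### 4.2. Rayleigh Quotient Iteration

The closest global results that we know concern one vector. For $p=1$, the Newton step followed by normalization is Rayleigh quotient iteration [8, §4.1]. Parlett and Kahan showed that its residuals never increase and described the cases of nonconvergence; see [12, Chap. 4]. Batterson and Smillie [5] showed that the exceptional starting vectors have measure zero.

For the tridiagonal QR algorithm, Wilkinson's shift gives convergence without exceptions [17], and Hoffmann and Parlett [10] obtained a linear rate independent of the matrix. Theorem 3.2 is a result of that kind for Newton's method on subspaces of any dimension.

For $p=1$, Corollary 2.5 can be improved. The only frequencies in Lemma 2.1 are $\sigma=\|\Delta\|$ and $2\sigma$. Choose $\varphi\in(0,\arctan\sigma)$ with $\cos\varphi-\sigma^{-1}\sin\varphi=\frac12$, and take $t=\varphi/\sigma<1$. Then $\frac12\le\cos\varphi\le1$, and
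$$m_t(\sigma)=\tfrac12,\qquad m_t(2\sigma)=\cos^2\varphi+\tfrac12\cos\varphi-1\in[-\tfrac12,\tfrac12].$$
This explicit step reduces the residual norm by at least half.

### 4.3. Newton Iterations for Invariant Subspaces

For $p>1$, the local convergence of Newton's method and its relatives is analyzed in [1, 2, 9, 11]. Absil, Sepulchre, Van Dooren, and Mahony [2] study how the basins of attraction deteriorate as gaps shrink, and they enlarge the basins by a regularization of Levenberg–Marquardt type. We know of no earlier proof that one of these iterations has a rate valid for every matrix and every starting subspace.

A common variant replaces the geodesic step by the span of $Y+\Delta$ [8, §4.8]. The matrix expression in the next proof is the one in Stewart's Riccati equation [15]. Keeping its normalizing factors reveals a monotonicity that we have not seen stated for $p>1$.

**Theorem 4.2.** *Let $\Delta$ solve the unshifted Newton equation for $F_A$, and let $G_+$ be the gradient at the span of $Y+\Delta$. In every unitarily invariant norm,*
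$$|||G_+|||\le\frac{\|\Delta\|_2^2}{1+\|\Delta\|_2^2}\,|||G||| .$$
*If $A$ has simple eigenvalues with least gap $\gamma$, this iteration converges cubically from every start with $\|G\|_2<\gamma/2$.*

*Proof.* Put $N_1=(I+X^TX)^{-1/2}$ and $N_2=(I+XX^T)^{-1/2}$. Orthonormal bases of the new subspace and its complement are $(Y+Y_\perp X)N_1$ and $(Y_\perp-YX^T)N_2$. In these bases the new gradient is
$$B_+=N_2\,(B+CX-X\Theta-XB^TX)\,N_1=-(N_2X)\,B^T\,(XN_1).$$
Both outer factors have spectral norm $\|X\|_2/(1+\|X\|_2^2)^{1/2}$. This proves the inequality.

Suppose now that $\|G_0\|_2<\gamma/2$. By induction $\|G_k\|_2\le\|G_0\|_2$, so Weyl's inequality shows that every Newton equation is nonsingular and
$$\|\Delta_k\|\le\frac{\rho_k}{\gamma-2\|G_0\|_2}.$$
The steps are bounded, so $\rho_k$ decreases geometrically, and $\rho_{k+1}=O(\rho_k^3)$. Each step moves a distance at most $\|\Delta_k\|$. Convergence of the subspaces follows as in Lemma 3.1. ∎

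The threshold is optimal. For $A=\frac\gamma2\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Y=e_1$, we have $\|G\|_2=\gamma/2$, and the Newton equation has no solution.

### 4.4. The Stiefel Manifold

For $p=n$, the Procrustes objective of [8, §3.2] is $-\operatorname{tr}P^TQ$ plus a constant, for a fixed matrix $P$. Along the geodesic $Qe^{tX}$, the parallel fields are $Qe^{tX/2}Ze^{tX/2}$ with $Z$ skew-symmetric [8, §2.2.3]. Up to a constant factor, the transported gradient $B(t)$ is the skew-symmetric part of $e^{-tX/2}Q^TPe^{-tX/2}$.

The operator $\mathcal DZ=\frac12(XZ+ZX)$ is skew-adjoint and interchanges symmetric and skew-symmetric matrices. Thus $\ddot B+\mathcal KB=0$, where $\mathcal K=-\mathcal D^2$ is positive semidefinite. By Lemma 2.3, the conclusion of Corollary 2.5 also holds for this problem on the orthogonal group.

For $\frac12\operatorname{tr}Y^TAYN$ with $N$ symmetric and $p<n$, run the Grassmann algorithm and choose each basis $Y_k$ so that $Y_k^TAY_k$ commutes with $N$. The Stiefel gradient is then $G_kN$, which tends to zero at the rate of Theorem 3.2. We have no such result for the Stiefel Newton direction itself when $1<p<n$.

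### 4.5. General Globalization Methods

A line search on the gradient norm is a standard device. Bortoloti, Fernandes, Ferreira, and Yuan [6] analyze it on manifolds under a nonsingularity assumption at a cluster point. Regularizing in proportion to a power of the gradient norm is also standard, and Rebjock and Boumal [13] treat regularized Newton methods near nonisolated minima. Choosing such a shift to keep the Hessian's eigenvalues away from zero is an idea used by Truong [16]. The new ingredient here is estimate (2.5).

Trust region methods [7] and cubic regularization [3] reach gradient norm $\epsilon$ from any start, with general bounds of $O(\epsilon^{-2})$ and $O(\epsilon^{-3/2})$ iterations. They apply to far more functions and decrease $F$. On the eigenvalue problem, Theorem 3.2 gives $O(\log(1/\epsilon))$ iterations with an absolute constant.

Eigensolvers of other kinds already have gap-independent guarantees, for example the QR algorithm [10] and spectral bisection [4]. We claim no advantage over them in total arithmetic, since each Newton step requires the solution of a Sylvester equation.

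## 5. Conclusions

In a parallel frame, the gradient of a trace function moves as a system of harmonic oscillators. The Newton equation starts each oscillator with velocity equal to minus its position. Whatever the frequencies, the weighted mean square over the step is at most half its initial value. This turns the local theorem of [8] into a global one for the symmetric eigenvalue problem, with an optimal constant and without nondegeneracy.

We have not determined whether the projected iteration of Theorem 4.2 converges from almost every start when $p>1$, or whether the Stiefel Newton method obeys an analogue of (2.5).

## References

[1] P.-A. Absil, R. Mahony, R. Sepulchre, and P. Van Dooren, *A Grassmann–Rayleigh quotient iteration for computing invariant subspaces*, SIAM Rev., 44 (2002), pp. 57–73.

[2] P.-A. Absil, R. Sepulchre, P. Van Dooren, and R. Mahony, *Cubically convergent iterations for invariant subspace computation*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 70–96.

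[3] N. Agarwal, N. Boumal, B. Bullins, and C. Cartis, *Adaptive regularization with cubics on manifolds*, Math. Program., 188 (2021), pp. 85–134.

[4] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023).

[5] S. Batterson and J. Smillie, *The dynamics of Rayleigh quotient iteration*, SIAM J. Numer. Anal., 26 (1989), pp. 624–636.

[6] M. A. A. Bortoloti, T. A. Fernandes, O. P. Ferreira, and J. Yuan, *Damped Newton's method on Riemannian manifolds*, J. Global Optim., 77 (2020), pp. 643–660.

[7] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal., 39 (2019), pp. 1–33.

[8] A. Edelman, T. A. Arias, and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 303–353.

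[9] U. Helmke, K. Hüper, and J. Trumpf, *Newton's method on Graßmann manifolds*, arXiv:0709.2205, 2007.

[10] W. Hoffmann and B. N. Parlett, *A new proof of global convergence for the tridiagonal QL algorithm*, SIAM J. Numer. Anal., 15 (1978), pp. 929–937.

[11] E. Lundström and L. Eldén, *Adaptive eigenvalue computations using Newton's method on the Grassmann manifold*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 819–839.

[12] B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, 1980.

[13] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, Math. Program., published online 2024.

[14] S. T. Smith, *Optimization techniques on Riemannian manifolds*, Fields Inst. Commun., 3 (1994); arXiv:1407.5965.

[15] G. W. Stewart, *Error and perturbation bounds for subspaces associated with certain eigenvalue problems*, SIAM Rev., 15 (1973), pp. 727–764.

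[16] T. T. Truong, *Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations*, preprint, 2022.

[17] J. H. Wilkinson, *Global convergence of tridiagonal QR algorithm with origin shifts*, Linear Algebra Appl., 1 (1968), pp. 409–420.
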